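# Perfect Node Classification Without a Dual Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery by a convex program that classifies the nodes of a graph using both edges and node-level losses. The recovery theorem for this program in *Bounds on Perfect Node Classification* is argued through a dual certificate. We give a short direct proof that uses only convexity and the Cauchy–Schwarz inequality. It yields the graph-only guarantee under a weaker hypothesis, and correct classification in the node-only regime at the stated noise threshold. Two of the printed claims are false: the joint guarantee, and recovery of the partition matrix in the node-only regime. We give counterexamples to both and prove corrected versions by the same argument.

## 1 Introduction

Transductive node classification asks for the classes of all nodes of a graph, given its edges, node features and some labels. The manuscript *Bounds on Perfect Node Classification: A Convex Graph Clustering Perspective*, cited below as [B], approaches this task by coupling semidefinite graph clustering with sum-of-norms (SON) clustering. Its main result [B, Theorem 4.5] states recovery conditions in three regimes: graph only, node information only, and both together.

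The argument in [B] is indirect. It writes optimality conditions over an infinite dictionary, builds a dual matrix in three stages, and chooses SON subgradients. It then checks signs entry by entry and tests positive semidefiniteness with three matrix lemmas.

None of this machinery is needed. A feasible point assigns a unit vector to each node, with one coordinate per atom. Both parts of the objective are controlled by the *spread* of each coordinate within each class. Adding the two bounds gives a quadratic form in the spreads, and Cauchy–Schwarz shows that it is positive definite.

The contributions are the following.

- **A direct proof.** Two elementary lemmas handle all three regimes, with no duality or eigenvalue estimates. They also give uniqueness of the optimal partition matrix and allow arbitrary class sizes.
- **The single-source guarantees.** We prove the graph-only statement in full. Under the printed node-only condition we prove that every node is classified correctly. The partition matrix is also recovered there when the within-class misconnection rates are below $1/4$. Without a restriction on these rates it need not be.
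- **A corrected joint guarantee.** We do not prove the joint statement as printed, because it is false: a single input can satisfy its hypotheses for two different partitions. We recover its trade-off between graph noise and feature noise after three changes, and show that none of them can be omitted.

## 2 Related Work

**Convex clustering.** Panahi et al. (2017) and Sun et al. (2021) prove recovery for SON clustering using subgradients built from pairwise differences. The covariance identity in Lemma A.2 is the primal form of that idea.

**Graph clustering.** The graph part of the program is a standard relaxation of correlation clustering (Charikar et al., 2005). Jalali et al. (2011) and Jalali & Srebro (2012) give deterministic guarantees for related programs at misconnection rates of order $1/K$. Primal analyses of clustering relaxations appear in Makarychev et al. (2015) and Guédon & Vershynin (2016). Lemma A.1 combines two classical devices: padding a matrix to constant row and column sums (von Neumann, 1953), and the centering step of the expander mixing lemma (Alon & Chung, 1988).

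**Covariate-assisted graph clustering.** The closest work is [B]. The program and assumptions come from there, as does the idea that an atom can be cheap for at most one class. Shahriari-Mehr et al. (2026), the revision of a preprint that first had the same title, study a different joint objective that evaluates losses at the atoms. Their graph-only threshold also emerges from our argument (Section 4.3). We have not examined their joint theorem or their proofs, and make no claim about them.

## 3 The Atomic Norm Program

Let $A$ be the adjacency matrix of a graph on $n$ nodes, and put $\bar A_{uv}=2A_{uv}-1$. Let $\Theta$ be a compact convex subset of a Euclidean space. The data of node $v$ enter through a differentiable convex loss $f_v$ on $\Theta$.

A feasible point of [B, (6)] is generated by atoms $k$, each with a weight $\lambda_k\ge0$, a unit vector $e_k\in\mathbb R^n$ and a model $\vartheta_k\in\Theta$. Put $x_{vk}=\sqrt{\lambda_k}\,e_{k,v}$ and $x_v=(x_{vk})_k$. The constraints become

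$$
\|x_v\|=1,\qquad L_{uv}=\langle x_u,x_v\rangle\in[0,1],\qquad \theta_v=\sum_k x_{vk}^2\vartheta_k .
$$

The atomic penalty is constant, since $\sum_k\lambda_k=n$. With $\gamma=\mu_1/\mu\ge 0$ fixed, the program is

$$
\min\ -\langle\bar A,L\rangle+\mu\Psi(\theta),\qquad
\Psi(\theta)=\sum_v f_v(\theta_v)+\gamma\sum_{u<v}\|\theta_u-\theta_v\|. \tag{1}
$$

## 4 Perfect Recovery

We describe the target solution, recall the assumptions of [B], and then state the theorem.

### 4.1 Ideal Solution

Let the classes $\mathcal C_1,\dots,\mathcal C_K$ have sizes $n_1,\dots,n_K$. The *ideal solution* uses one atom per class. Its matrix $L^*$ equals $1$ within classes and $0$ between them. Its models are the biased centroids $\theta_i^*$, which minimize

$$
\sum_i\sum_{v\in\mathcal C_i}f_v(\theta_i)+\gamma\sum_{i<j}n_in_j\|\theta_i-\theta_j\| \tag{2}
$$

over $\Theta^K$. The normalizations in [B, (8), (9), (32)] differ from one another; (2) is what substitution in (1) gives.

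For distinct centroids, define

$$
\omega_i=\frac1{n_i}\sum_{v\in\mathcal C_i}\nabla f_v(\theta_i^*)+\gamma\sum_{j\ne i}n_j\frac{\theta_i^*-\theta_j^*}{\|\theta_i^*-\theta_j^*\|},
\qquad g_i(\theta)=\langle\omega_i,\theta-\theta_i^*\rangle .
$$

The gradient of (2) in $\theta_i$ is $n_i\omega_i$. Optimality in (2) is therefore equivalent to $g_i\ge0$ on $\Theta$ for every $i$.

*Perfect recovery* means that the ideal solution minimizes (1) and every minimizer has $L=L^*$. This equality forces $x_v$, and hence $\theta_v$, to be constant on each class. For $\mu>0$ these common models must then solve (2).

### 4.2 Model

#### 4.2.1 Graph

Let $H_{uv}=|A_{uv}-L^*_{uv}|$ mark the misconnected pairs, and let $\rho^+_{ij}$ be the average of $H$ on $\mathcal C_i\times\mathcal C_j$. Fix $\delta>0$ and put

$$
p_{ij}=\rho^+_{ij}+\delta,\qquad p=p_{\max}=\max_{i,j}p_{ij},\qquad q=\frac p{1-p}.
$$

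**Assumption 4.1 (Homogeneity).** For all $i,j$ and $u\in\mathcal C_i$, we have $\big|n_j^{-1}\sum_{v\in\mathcal C_j}H_{uv}-\rho^+_{ij}\big|\le\delta$.

**Assumption 4.2 (Visibility).** $p<1/2$.

#### 4.2.2 Node-Specific Information

**Assumption 4.3 (Separability).** The centroids are distinct. For a fixed $R>0$, the cells $\Theta_i=\{\theta\in\Theta:g_i(\theta)\le R\}$ are pairwise disjoint. Also, $\|\theta-\theta_i^*\|\le\ell$ for all $\theta\in\Theta$ and all $i$.

**Assumption 4.4 (Gradient variability).** $\|\nabla f_u(\theta_i^*)-\nabla f_v(\theta_i^*)\|\le\rho$ whenever $u,v\in\mathcal C_i$.

We call $v\in\mathcal C_i$ *correctly classified* if $\theta_v\in\Theta_i$. Its model then lies in the cell of its own class and in no other.

### 4.3 Main Result

The three conditions printed in [B] are

$$
p\le\frac1{2+an/n_i}\qquad(\mu\to0), \tag{P1}
$$

$$
\rho\le\gamma n_i\qquad(\mu=\Omega(nn_i)), \tag{P2}
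$$

$$
(a+2)p+\mu\ell(\rho/n_i-\gamma)\le1\qquad(0<\mu<nn_i). \tag{P3}
$$

Each inequality in [B, (13)] rearranges to (P3). The constant $a$ is a parameter of the dual certificate, so our statement does without it. Set

$$
\eta_i=\max\{\rho/n_i-\gamma,\,0\},\qquad m_i=1-4p_{ii}-\mu\ell\eta_i,\qquad m=\min_i m_i .
$$

**Theorem 4.5.** *Suppose Assumptions 4.1–4.4 hold. Each condition below is required for every $i$.*

1. ***Graph-structure-only regime.*** *Suppose*
$$
4p_{ii}+q\,(n/n_i-1)<1. \tag{G}
$$
*Then perfect recovery holds at $\mu=0$. As $\mu\to0$, the optimal matrices converge to $L^*$, so entrywise rounding returns $L^*$ for all sufficiently small $\mu$.*

2. ***Node-information-only regime.*** *Suppose $\rho\le\gamma n_i$. Then the ideal models minimize $\Psi$. For $\mu\ge pn^2/R$, every minimizer of (1) classifies every node correctly. If $p_{ii}<1/4$, perfect recovery holds for every $\mu\ge2qn(1+q/m)/R$.*

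3. ***Synergistic regime.*** *Perfect recovery holds for $\mu>0$ if*
$$
4p_{ii}+\mu\ell\eta_i<1, \tag{J}
$$
$$
\frac q{m_i+q}+\sum_{j\ne i}\frac q{m_j+q+\mu R/(2n_j)}<1, \tag{S}
$$
$$
n_i\eta_i\|\theta-\theta_i^*\|^2\le\ell\,g_i(\theta)\quad\text{for all }\theta\in\Theta. \tag{C}
$$

*Proof.* See Appendix A. □

Part 1 contains the printed graph-only statement: (P1) implies (G) for the values of $a$ that [B] permits (Appendix B). The proof also works under the condition $Kp<(1-2p)^2$, whatever the class sizes. Up to its endpoint, this is the threshold that Shahriari-Mehr et al. (2026) obtain for a closely related graph program.

Part 2 has exactly the noise threshold (P2). For fixed $K$ and $R$ and comparable class sizes, $pn^2/R=O(nn_i)$. The restriction $p_{ii}<1/4$ is used only for the stronger conclusion $L=L^*$.

Part 3 keeps the printed trade-off: (P3) implies (J) when $\rho\ge\gamma n_i$ (Appendix B). It makes three changes.

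- The quantity $\rho/n_i-\gamma$ is replaced by its positive part.
- Condition (S) asks that the node information carry enough weight. Given (J), it holds whenever $\mu R\ge2qn(1+q/m)$. Its counterpart [B, (53)] is derived there but left out of the theorem.
- Condition (C) asks for curvature at the centroids. It is automatic when $\rho\le\gamma n_i$.

## 5 Counterexamples

Each example shows that one of the three changes cannot be omitted. Throughout, $A_{vv}=1$, and we evaluate (P3) with $a=2$, which the constraints in [B, §B.4.3] permit in each case.

### 5.1 The Printed Joint Condition Does Not Determine the Partition

Take the nodes $(i,j)\in\{1,\dots,10\}^2$, adjacent when they share a row or a column. Let $\Theta$ be the unit disc, and let $b_1,\dots,b_{10}$ be the vertices of an inscribed regular decagon. Put

$$
f_{(i,j)}(\theta)=-\langle b_i+b_j,\theta\rangle,\qquad \gamma=1/200 .
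$$

Let the classes be the rows. Then $\rho_{ii}^+=0$ and $\rho^+_{ij}=1/10$ for $i\ne j$, so $\delta=0.01$ gives $p=0.11$.

At the candidate centroids $\theta_i^*=b_i$, reflection symmetry gives $\omega_i=-\kappa b_i$ with $\kappa\ge1-90\gamma>1/2$. Hence

$$
g_i(\theta)=\kappa(1-\langle b_i,\theta\rangle)\ge\tfrac14\|\theta-b_i\|^2 .
$$

Thus the $b_i$ are the biased centroids, and all four assumptions hold with $R=0.01$, $\rho=2$ and $\ell=8$. Conditions (P3), (J) and (C) hold for $0<\mu\le1/4$.

Transposition $(i,j)\mapsto(j,i)$ preserves the graph and the losses. So the columns satisfy the same hypotheses on the same input, and no method can return both partitions.

In fact, neither ideal solution is optimal for any $\mu>0$. They have equal objective values, and their midpoint is feasible. By convexity, each term at the midpoint is at most its average over the two solutions. The SON distance between $(1,2)$ and $(2,1)$ drops from $\|b_1-b_2\|$ to $0$, so the midpoint is strictly better. Thus (S) cannot be omitted.

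### 5.2 Clean Features Do Not Force the Partition Matrix

Let the two classes be disjoint triangular prisms, each consisting of two triangles joined by a matching. Then $\rho_{ii}^+=1/3$ and $\rho_{12}^+=0$; take $\delta=0.01$. Let $\Theta=[-1,1]$ and $\gamma=1/12$, with $f_v(\theta)=-\theta$ on one class and $f_v(\theta)=\theta$ on the other.

The centroids are $\pm1$, with $g_i(\theta)=(1\mp\theta)/2$. The assumptions hold with $R=1/4$, $\rho=0$ and $\ell=2$. Condition (P2) holds, and so does (P3) for $3\le\mu<72$.

Give each triangle its own atom, carrying the centroid of its class. No $\theta_v$ changes. The two triangles of a prism have three edges and six non-edges between them, so the graph term falls by $12$ in total. The ideal solution is therefore suboptimal for every $\mu$.

Thus (P2) alone cannot give $L=L^*$, and a negative value of $\rho/n_i-\gamma$ cannot offset graph noise. The corresponding step in [B] is its inequality (44), which is used with negative $\zeta=\ell(\rho-\gamma n_i)$.

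### 5.3 Excess Feature Noise Requires a Further Condition

Take four nodes $(\sigma,\tau)\in\{\pm1\}^2$, with classes given by $\sigma$, and let $A=L^*$. Put

$$
\Theta=[-1,1]^2,\qquad f_{(\sigma,\tau)}(\theta)=-\langle(\sigma,\tau),\theta\rangle,\qquad\gamma=1/4 .
$$

The points $(\sigma,0)$ are biased centroids, with $\omega_\sigma=(-\sigma/2,0)$. The assumptions hold with $R=1/4$, $\rho=2$ and $\ell=3$. For $\mu=1/4$ and small $\delta$, conditions (P3), (J) and (S) all hold.

Give class $\sigma$ two atoms, with models $(\sigma,\pm1)$. Give node $(\sigma,\tau)$ the coordinates $\sqrt{(1\pm\tau t)/2}$ on these atoms. Then $\theta_{(\sigma,\tau)}=(\sigma,\tau t)$, and $L_{uv}=\sqrt{1-t^2}$ for distinct nodes of one class.

The graph term changes by $O(t^2)$, the losses by $-4t$, and the SON part of $\Psi$ by $t+O(t^2)$. The objective changes by $-3\mu t+O(t^2)$, which is negative for small $t>0$.

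Thus (C) cannot be omitted. In [B, (47)], the block $\Gamma_{11}$ has eigenvalue $-\mu\zeta$ on the all-ones vector, so that certificate fails whenever $\rho>\gamma n_i$.

**Conclusion.** Comparing objective values directly reduces recovery to one quadratic inequality in the within-class spreads. It proves the single-source guarantees in the forms stated above, and it supplies hypotheses under which the joint trade-off of [B] is valid.

## References

[B] Anonymous. Bounds on perfect node classification: A convex graph clustering perspective. Manuscript under review.

N. Alon and F. R. K. Chung. Explicit construction of linear sized tolerant networks. *Discrete Mathematics*, 72, 1988.

M. Charikar, V. Guruswami, and A. Wirth. Clustering with qualitative information. *Journal of Computer and System Sciences*, 71, 2005.

O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165, 2016.

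A. Jalali, Y. Chen, S. Sanghavi, and H. Xu. Clustering partially observed graphs via convex optimization. *ICML*, 2011.

A. Jalali and N. Srebro. Clustering using max-norm constrained optimization. arXiv:1202.5598, 2012.

K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Correlation clustering with noisy partial information. *COLT*, 2015.

A. Panahi, D. Dubhashi, F. D. Johansson, and C. Bhattacharyya. Clustering by sum of norms: Stochastic incremental algorithm, convergence and cluster recovery. *ICML*, 2017.

F. Shahriari-Mehr, J. Aliakbari, A. Graell i Amat, and A. Panahi. When graph structure provably helps classification: Non-asymptotic recovery guarantees. arXiv:2508.20231, revised version, 2026.

D. Sun, K.-C. Toh, and Y. Yuan. Convex clustering: Model, theoretical guarantee and efficient algorithm. *Journal of Machine Learning Research*, 22, 2021.

J. von Neumann. A certain zero-sum two-person game equivalent to the optimal assignment problem. In *Contributions to the Theory of Games II*, 1953.

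## A Proof of Theorem 4.5

### A.1 Proof Overview and Setup

Fix a feasible point. Its objective minus that of the ideal solution is $\Delta=\Delta_G+\mu\Delta_N$, where $\Delta_G=\langle\bar A,L^*-L\rangle$ and $\Delta_N$ is the change in $\Psi$. We bound the two terms separately and add the results.

Let $c_i$ be the mean of $x_v$ over $\mathcal C_i$, and put $\tilde x_v=x_v-c_i$ for $v\in\mathcal C_i$. Define the *spread* $s_{ik}\ge0$ of atom $k$ in class $i$ by

$$
s_{ik}^2=\sum_{u<v\in\mathcal C_i}(x_{uk}-x_{vk})^2=n_i\sum_{v\in\mathcal C_i}\tilde x_{vk}^2\le n_i\sum_{v\in\mathcal C_i}x_{vk}^2, \tag{3}
$$

and write $s_i=(s_{ik})_k$. Here $u<v\in\mathcal C_i$ ranges over unordered pairs in $\mathcal C_i$.

### A.2 The Graph Term

**Lemma A.1.** *We have*

$$
\Delta_G\ge\sum_i(1-4p_{ii})\|s_i\|^2-q\sum_{i\ne j}\langle s_i,s_j\rangle .
$$

*If all spreads vanish, then $\Delta_G\ge(1-2p)\sum_{u,v}|L_{uv}-L_{uv}^*|$.*

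*Proof.* Fix a block $\mathcal C_i\times\mathcal C_j$; unmarked sums run over this block. Put

$$
E_{uv}=|L_{uv}-L^*_{uv}|,\qquad X=\sum E_{uv},\qquad Y=\sum H_{uv}E_{uv}\le X.
$$

Since $0\le L_{uv}\le1$, the block contributes $X-2Y$ to $\Delta_G$.

By Assumption 4.1, the block of $H$ has row sums at most $p_{ij}n_j$ and column sums at most $p_{ij}n_i$. The row deficits $\alpha_u$ and column deficits $\beta_v$ have the same total $D$. Put $W_{uv}=H_{uv}+\alpha_u\beta_v/D$, or $W=H$ if $D=0$. Then $W\ge H$, and $W$ meets every row and column bound exactly.

Expand $L_{uv}=\langle c_i+\tilde x_u,c_j+\tilde x_v\rangle$. The mixed terms vanish when summed against $W$, so

$$
\sum W_{uv}L_{uv}=p_{ij}\sum L_{uv}+\sum W_{uv}\langle\tilde x_u,\tilde x_v\rangle .
$$

For each coordinate $k$, Cauchy–Schwarz gives

$$
\Big|\sum W_{uv}\tilde x_{uk}\tilde x_{vk}\Big|
\le\Big(\sum W_{uv}\tilde x_{uk}^2\Big)^{1/2}\Big(\sum W_{uv}\tilde x_{vk}^2\Big)^{1/2}=p_{ij}s_{ik}s_{jk}.
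$$

On the block, $E$ is either $L$ or $1-L$, and $\sum W_{uv}=p_{ij}n_in_j$. In both cases,

$$
Y\le\sum W_{uv}E_{uv}\le p_{ij}\big(X+\langle s_i,s_j\rangle\big). \tag{4}
$$

If $i=j$, then $1-L_{uv}=\frac12\|x_u-x_v\|^2$ gives $X=\|s_i\|^2$. So (4) yields $X-2Y\ge(1-4p_{ii})\|s_i\|^2$.

If $i\ne j$, then (4), $Y\le X$ and $p_{ij}\le p<1/2$ yield

$$
(1-p)(X-2Y)=(1-2p)(X-Y)+(pX-Y)\ge-p\langle s_i,s_j\rangle .
$$

Summing over blocks proves the first claim. If all spreads vanish, (4) gives $Y\le pX$ in every block, which proves the second. □

### A.3 The Node-Specific Term

**Lemma A.2.** *We have*

$$
\Delta_N\ge\sum_i\Big[\sum_{v\in\mathcal C_i}g_i(\theta_v)-\eta_i\sum_{u<v\in\mathcal C_i}\|\theta_u-\theta_v\|\Big]. \tag{5}
$$

*If (C) holds, then also*

$$
\Delta_N\ge\sum_{i,k}\Big(\frac{g_i(\vartheta_k)}{2n_i}-\ell\eta_i\Big)s_{ik}^2 . \tag{6}
$$

*Proof.* For $v\in\mathcal C_i$ put $d_v=\nabla f_v(\theta_i^*)$, and let $\bar d_i$ be the class mean of these gradients. Bound each loss and each between-class norm below by its tangent at the ideal solution. By the definition of $\omega_i$,

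$$
\Delta_N\ge\sum_i\Big[\sum_{v\in\mathcal C_i}\langle\omega_i+d_v-\bar d_i,\theta_v-\theta_i^*\rangle+\gamma\sum_{u<v\in\mathcal C_i}\|\theta_u-\theta_v\|\Big].
$$

The covariance identity and Assumption 4.4 give

$$
\sum_{v\in\mathcal C_i}\langle d_v-\bar d_i,\theta_v-\theta_i^*\rangle
=\frac1{n_i}\sum_{u<v\in\mathcal C_i}\langle d_u-d_v,\theta_u-\theta_v\rangle
\ge-\frac\rho{n_i}\sum_{u<v\in\mathcal C_i}\|\theta_u-\theta_v\| .
$$

This proves (5).

For (6), fix $i$. Since $g_i$ is affine and nonnegative on $\Theta$, (3) gives

$$
T_i:=\sum_{v\in\mathcal C_i}g_i(\theta_v)=\sum_kg_i(\vartheta_k)\sum_{v\in\mathcal C_i}x_{vk}^2\ge\sum_k\frac{g_i(\vartheta_k)}{n_i}s_{ik}^2 .
$$

Put $r_k=\|\vartheta_k-\theta_i^*\|$. As $x_u$ and $x_v$ are unit vectors, $\theta_u-\theta_v=\sum_k(x_{uk}^2-x_{vk}^2)(\vartheta_k-\theta_i^*)$. By the arithmetic–geometric mean inequality,

$$
\|\theta_u-\theta_v\|\le\sum_k|x_{uk}-x_{vk}|\,|x_{uk}+x_{vk}|\,r_k
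\le\sum_k\Big[\ell(x_{uk}-x_{vk})^2+\frac{r_k^2}{2\ell}(x_{uk}^2+x_{vk}^2)\Big].
$$

Sum over pairs in $\mathcal C_i$, multiply by $\eta_i$, and apply (C) in the form $n_i\eta_ir_k^2\le\ell g_i(\vartheta_k)$:

$$
\eta_i\sum_{u<v\in\mathcal C_i}\|\theta_u-\theta_v\|\le\ell\eta_i\|s_i\|^2+\tfrac12T_i .
$$

Substituting in (5) proves (6). □

### A.4 Combining the Bounds

**Both sources (part 3).** Put $w_{ik}=m_i+q+\mu g_i(\vartheta_k)/(2n_i)$, which is positive by (J). Add Lemma A.1 to $\mu$ times (6), and apply Cauchy–Schwarz:

$$
\Delta\ge\sum_k\Big[\sum_iw_{ik}s_{ik}^2-q\Big(\sum_is_{ik}\Big)^2\Big]
\ge\sum_k\Big(1-\sum_i\frac q{w_{ik}}\Big)\sum_iw_{ik}s_{ik}^2 . \tag{7}
$$

By Assumption 4.3, each atom has $g_j(\vartheta_k)>R$ for all but at most one class $j$. So (S) gives $\sum_iq/w_{ik}<1$ for every $k$. Hence $\Delta\ge0$, and the ideal solution is optimal.

If $\Delta=0$, all spreads vanish. Then $\Delta_N\ge0$ by (6), and the second claim of Lemma A.1 forces $L=L^*$.

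**Graph structure only (part 1).** At $\mu=0$, inequality (7) uses only Lemma A.1, with $w_{ik}=1-4p_{ii}+q$. Condition (G) says that $w_{ik}>qn/n_i$. Hence $\sum_iq/w_{ik}<1$, and perfect recovery follows as above. The alternative condition $Kp<(1-2p)^2$ works too, since it gives $w_{ik}\ge(1-2p)^2/(1-p)>Kq$.

For $\mu>0$, every minimizer has $\Delta_G\le-\mu\Delta_N=O(\mu)$, because $\Psi$ is bounded. On the compact set of feasible matrices, $\Delta_G$ is continuous, nonnegative and zero only at $L^*$. So the optimal matrices converge uniformly to $L^*$ as $\mu\to0$.

**Node information only (part 2).** Here every $\eta_i=0$, so (5) gives

$$
\Delta_N\ge\sum_i\sum_{v\in\mathcal C_i}g_i(\theta_v)\ge0.
$$

Thus the ideal models minimize $\Psi$. Also $\Delta_G\ge-\sum_{u,v}H_{uv}\ge-pn^2$. A minimizer has $\Delta\le0$, so every $v\in\mathcal C_i$ satisfies $g_i(\theta_v)\le pn^2/\mu$. For $\mu\ge pn^2/R$, this says $\theta_v\in\Theta_i$.

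Finally, suppose all $p_{ii}<1/4$. Then (J) and (C) hold. The left side of (S) is less than $q/(m+q)+2qn/(\mu R)$, which is at most $1$ when $\mu R\ge2qn(1+q/m)$. Part 3 applies. □

## B Comparison with the Printed Conditions

This appendix only translates hypotheses; Appendix A does not depend on it.

In [B], $a$ is the largest certificate weight. It is tied to a second parameter $\lambda>0$ by the constraints of [B, §B.4.3]. Since $\delta>0$, those constraints imply

$$
ap>q,\qquad a(1-p_{ii})>1+\lambda/n_i,\qquad \lambda/n_i\le1-2p .
$$

It follows that

$$
1-4p_{ii}>\lambda/n_i-ap. \tag{8}
$$

For $a>2$, this comes from the third constraint and $1-4p_{ii}>1-2p-ap$. For $a\le2$, it comes from the second constraint and the identity

$$
1-4p_{ii}=(2-a)(1-2p_{ii})+\big[a(1-p_{ii})-1\big]-ap_{ii}.
$$

Conditions (P1) and (P3) arise in [B, §B.4.5] from choosing $\lambda$ subject also to a lower bound.

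- For (P1), the bound is $\lambda\ge apn$. Then (8) gives $1-4p_{ii}>q(n/n_i-1)$, which is (G).
- For (P3), the bound is $\lambda\ge apn_i+\mu\ell(\rho-\gamma n_i)$. Then (8) gives $1-4p_{ii}>\mu\ell(\rho/n_i-\gamma)$, which is (J) when $\rho\ge\gamma n_i$.

If $a$ is read instead as any fixed constant greater than $2$, both implications follow at once from $p_{ii}\le p$ and $q<2p$.
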